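\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,xcolor,mdframed}
\usepackage[colorlinks,linkcolor=red!60!black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{res}{Main Result}
\newenvironment{mainresult}{\begin{mdframed}[backgroundcolor=black!8,hidealllines=true]\begin{res}}{\end{res}\end{mdframed}}

\newcommand{\OLVCp}{\ensuremath{\textsc{OLVC}_p}\xspace}
\newcommand{\BwKp}{\ensuremath{\textsc{BwK}_p}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Number of Actions in Online Learning with Vector Costs\\ and Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

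\begin{document}
\maketitle

\begin{abstract}
Kesselheim and Singla studied two adversarial learning problems with $d$-dimensional costs measured in the $\ell_p$ norm: online learning with vector costs (\OLVCp), and bandits with knapsacks (\BwKp) with a known optimal value. They showed that both have competitive ratio $\Theta(h)$, where $h=\Theta(\min\{p,\log d\})$. Their lower bounds use $2^{\Theta(h)}$ actions. We determine the optimal ratio for every number $n$ of actions, and find that the two problems behave differently.

For \OLVCp the ratio is $\Theta(\min\{n,\,h/\log(2+h/\log n)\})$, and we obtain the leading constant over a wide range of $n$. For the $\ell_\infty$ norm the ratio is $o(\log d)$ whenever $n=d^{o(1)}$, and it is $(1+o(1))\ln d/\ln\ln d$ when $\log d\le n\le\mathrm{polylog}(d)$.

For \BwKp the ratio is $\Theta(\min\{h,\,n\log(1+h)\})$. For the $\ell_\infty$ norm, about $\log d/\log\log d$ actions therefore already force the ratio $\Omega(\log d)$, and with a single non-null action the ratio is $\Theta(\log\log d)$. All results hold under both full and bandit feedback.
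\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

In classical online learning the number of actions affects only the rate of convergence. Whatever this number is, a learner can match the best fixed action up to an additive $o(T)$ over $T$ steps. Kesselheim and Singla~\cite{KS20} showed that this fails when costs are vectors in $[0,1]^d$ and the objective is the $\ell_p$ norm of their sum. Against an adversary the learner then loses a multiplicative factor of order
\[
h:=p\,(1-d^{-1/p}),\qquad\text{with } h:=\ln d \text{ for } p=\infty .
\]
Note that $(1-1/e)\min\{p,\ln d\}\le h\le\min\{p,\ln d\}$. They proved the same for bandits with knapsacks when the optimal reward is known.

Both of their lower bounds hide a random string of $\Theta(h)$ bits and provide one action for each possible string. For the $\ell_\infty$ norm this means as many actions as dimensions. A learner often has far fewer: it may choose among a handful of routing or pricing policies, each of which affects a very large number of links or budgets. We therefore ask how the optimal competitive ratio depends on the number of actions, and we answer this for both problems.

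Throughout, there are $n\ge2$ actions and $d\ge2$ dimensions, and $p$ is a positive integer or $\infty$. An adversary fixes cost matrices $C^{(1)},\dots,C^{(T)}\in[0,1]^{d\times n}$. In step $t$ the learner picks a point $x^{(t)}$ of the probability simplex $\Delta_n$. Under \emph{full feedback} it incurs $C^{(t)}x^{(t)}$ and then sees $C^{(t)}$. Under \emph{bandit feedback} it draws $i_t\sim x^{(t)}$, and incurs and sees only the column $C^{(t)}e_{i_t}$. Terms written $o(T)$ may depend on $n,d,p$. The constants hidden in competitive ratios are absolute.

\subsection{Online Load Balancing}

In \emph{online learning with vector costs} (\OLVCp) the dimensions can be viewed as machines, and the sum $\Lambda$ of the incurred vectors as their load. Let
\[
\ALG:=\E\|\Lambda\|_p\qquad\text{and}\qquad \OPT:=\min_{x^*\in\Delta_n}\Big\|\sum_{t=1}^T C^{(t)}x^*\Big\|_p .
\]
An algorithm is \emph{$\alpha$-competitive} if $\ALG\le\alpha\cdot\OPT+o(T)$. The \emph{optimal ratio} is the infimum of the achievable $\alpha$. Our first result combines Theorems~\ref{thm:lb} and~\ref{thm:few} with Propositions~\ref{prop:lowerLB} and~\ref{prop:banditLB}.

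\begin{mainresult}\label{res:lb}
Let $\kappa:=h/\ln(2+h/\ln n)$. Under either feedback model, the optimal ratio for adversarial \OLVCp with $n$ actions is $\Theta(\min\{n,\kappa\})$. If $h/\ln n\to\infty$ and $n/\kappa\to\infty$, it is $(1+o(1))\,\kappa$.
\end{mainresult}

The instance of~\cite{KS20} gives a lower bound of order $\min\{\log n,h\}$, while their algorithm gives $O(h)$. Neither is the answer in general. The ratio first grows linearly in $n$, up to about $h/\log h$. After that it grows very slowly, and reaching $\Omega(h)$ takes $2^{\Omega(h)}$ actions. So the exponential size of their instance is necessary. Under full feedback our two algorithms are deterministic, need neither $\OPT$ nor $T$, and have additive terms independent of $T$.

\subsection{Bandits with Knapsacks}

In \emph{bandits with knapsacks}~\cite{BKS18,ISSS19}, in the $\ell_p$ version \BwKp of~\cite{KS20}, step $t$ also has a row vector of rewards $r^{(t)}\in[0,1]^n$, observed in the same way as the costs. One of the $n$ actions is \emph{null}, with no reward and no cost. We call the others \emph{arms}. Once the norm of the total cost exceeds a budget $B$, only the null action may be played. Here $\ALG$ is the expected total reward and
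\[
\OPT:=\max\Big\{\sum_{t\le\tau}r^{(t)}x^*\;:\;x^*\in\Delta_n,\ \tau\le T,\ \Big\|\sum_{t\le\tau}C^{(t)}x^*\Big\|_p\le B\Big\}.
\]
We assume that the algorithm is given $\OPT$, since otherwise the ratio grows with $T$ even for $d=1$~\cite{ISSS19}. It is \emph{$\alpha$-competitive} if, for every fixed $\rho>0$, it has $\ALG\ge\OPT/\alpha-o(T)$ on instances with $B\ge\rho T$. Our second result combines Theorem~\ref{thm:bwk} with Propositions~\ref{prop:lowerBwK} and~\ref{prop:banditBwK}.

\begin{mainresult}\label{res:bwk}
Under either feedback model, the optimal ratio for adversarial \BwKp with $n$ actions and known $\OPT$ is $\Theta(\min\{h,\;n\log(1+h)\})$.
\end{mainresult}

The two problems thus separate once $n$ is taken into account. For $p=\infty$ the optimal ratios are as follows.
\begin{center}
\begin{tabular}{l|l|l}
number of actions & vector costs & knapsacks\\ \hline
constant & $\Theta(1)$ & $\Theta(\log\log d)$\\
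$(\log d)^c$, for fixed $0<c<1$ & $\Theta(n)$ & $\Theta(n\log\log d)$\\
$(\log d)^c$, for fixed $c\ge1$ & $(1+o(1))\ln d/\ln\ln d$ & $\Theta(\log d)$\\
$d^{\Omega(1)}$ (known from~\cite{KS20}) & $\Theta(\log d)$ & $\Theta(\log d)$
\end{tabular}
\end{center}
Both lower bounds hold even for algorithms that see each step's input before acting. We do not determine the leading constant for \BwKp, nor for \OLVCp outside the range stated in Main Result~\ref{res:lb}.

\subsection{Further Related Work}

The closest work is~\cite{KS20}. For large $n$ we use two of its results as stated there: under either feedback model and for every $n$, there are $O(\min\{p,\log d\})$-competitive algorithms for \OLVCp \cite[Theorem~3.3 and Appendix~B]{KS20} and for \BwKp with known $\OPT$ \cite[Theorem~4.2]{KS20}. We also borrow from it the pricing of actions by a smoothed norm, due to Molinaro~\cite{Mol17}, and the Lagrangian reward.

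Later work extends these guarantees, and those for online load balancing, to wider classes of norms~\cite{KMS23,KMS24,KMPS26}. To our knowledge it gives no improvement for $\ell_p$ norms when actions are few. Other restrictions are known to help. If $n=d$ and the cost matrices are diagonal, sublinear regret is possible~\cite{EKMM09}. For knapsacks with $p=\infty$, the ratio $T/B$ is achievable~\cite{CCK22}; in our lower bound, $B/T$ is a small constant depending on $n$ and $h$. The order $\log d/\log\log d$ also occurs in vector scheduling on identical machines~\cite{IKKP19}. There it comes from the indivisibility of jobs, whereas our problem is fractional.

Our lower bounds use a shrinking set of active dimensions, as in~\cite{ANR95,AAG95,KS20}. The one for \BwKp also uses a sequence of growing scales, a device familiar from~\cite{ISSS19}. Our count of epochs rests on the Pythagorean inequality for relative entropy~\cite{Csi75}, and one of our bandit reductions uses implicit exploration~\cite{KNVM14,Neu15}.

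\section{Our Approach via Pricing a Small Part of the Load}\label{sec:approach}

In the upper bounds we assume $p<\infty$ and let $q$ be the dual exponent. For $p=\infty$, run the algorithms with a large integer $p'$. This only decreases $h$, and it changes norms by a factor of at most $d^{1/p'}$, which is arbitrarily close to $1$. (In \BwKp, scale down the benchmark and its reward by this factor.) Powers of vectors and inequalities between them are coordinate-wise.

\paragraph{A Smoothed Norm.}
We use the shifted norm of~\cite{Mol17}, parametrized by a \emph{resolution} $\sigma>0$. For $U\ge0$ let
\[
\Psi_\sigma(U):=\|o_\sigma+U\|_p-p\sigma,\qquad\text{where } o_\sigma:=p\sigma d^{-1/p}\,\one .
\]
Then $\|o_\sigma\|_p=p\sigma$ and $\Psi_\sigma(0)=0$. With $W=o_\sigma+U$, the gradient is $\nabla\Psi_\sigma(U)=(W/\|W\|_p)^{p-1}$, and its $\ell_q$ norm is $1$.

\begin{fact}[Approximation]\label{fact:approx}
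We have $\|U\|_p\le\Psi_\sigma(U)+h\sigma$, and $\Psi_\sigma(U)$ is nonincreasing in $\sigma$.
\end{fact}
\begin{proof}
Take $z\ge0$ with $\|z\|_q=1$ and $\langle z,U\rangle=\|U\|_p$. Since $\|z\|_1\ge1$, we get $\|o_\sigma+U\|_p\ge\langle z,o_\sigma+U\rangle\ge p\sigma d^{-1/p}+\|U\|_p$, which is the first claim. The second is the triangle inequality.
\end{proof}

\begin{fact}[Price Growth]\label{fact:growth}
Let $U,L\ge0$ and $W=o_\sigma+U$. If $\|W+L\|_p\le\|W\|_p+\lambda$, then $y=((W+L)/\|W\|_p)^{p-1}$ satisfies $\|y\|_q\le e^{\lambda/\sigma}$.
\end{fact}
\begin{proof}
As $\|W\|_p\ge p\sigma$, we have $\|y\|_q=(\|W+L\|_p/\|W\|_p)^{p-1}\le(1+\lambda/(p\sigma))^{p-1}$.
\end{proof}

\paragraph{Using a Finer Resolution.}
Smoothing costs $h\sigma$, and prices are stable over loads of norm about $\sigma$. The analysis in~\cite{KS20} takes $\sigma$ comparable to the benchmark's load, which gives the ratio $O(h)$. We take $\sigma$ much smaller and charge only a small part of the load to $\Psi_\sigma$. The remainder is bounded by the triangle inequality.

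For \OLVCp we take $\sigma\approx\OPT/\gamma$, so prices may drift by a factor of about $e^\gamma$. We follow one distribution for as long as all but roughly an $e^{-\gamma}$ fraction of its mass has small load. Only this exceptional fraction is charged to $\Psi_\sigma$, which offsets the drift. We learn which actions are exceptional only in hindsight, so we cap the total price paid by \emph{every} action. An entropy argument shows that about $e^\gamma\ln n$ distributions suffice, giving a ratio of roughly $h/\gamma+e^\gamma\ln n$.

For \BwKp we charge to $\Psi_\sigma$ only trial plays of very low intensity. An arm that keeps producing reward has its intensity doubled repeatedly, and the cost of each doubling is covered by the reward collected just before it.

\section{Load Balancing}\label{sec:lb}

In this section feedback is full; Appendix~\ref{sec:bandit} treats bandit feedback. For use there, we allow arbitrary nonnegative cost matrices whose columns have $\ell_p$ norm at most a known $M$. In the original problem $M=d^{1/p}$.

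\subsection{Subexponentially Many Actions}

\begin{theorem}\label{thm:lb}
For all $\epsilon\in(0,\frac12]$ and $\gamma\ge1$, there is a deterministic algorithm with
\[
\|\Lambda\|_p\;\le\;\Big(\frac h\gamma+O\big(\epsilon^{-4}\gamma\, e^{(1+5\epsilon)\gamma}\ln n\big)\Big)\Big((1+\epsilon)\OPT+\frac M\epsilon\Big).
\]
\end{theorem}

This gives the upper bounds involving $\kappa$ in Main Result~\ref{res:lb}. Write $u:=h/\ln n$. If $u<e^5$, then $\kappa=\Theta(h)$ and the algorithm of~\cite{KS20} suffices. Otherwise, $\epsilon=\frac12$ and $\gamma=\frac15\ln u$ give the ratio $O(h/\ln u+hu^{-0.3}\ln u)=O(\kappa)$. If $u\to\infty$, take $\epsilon=(\ln u)^{-1/2}$ and $\gamma=(\ln u)/(1+6\epsilon)$. Then $e^{(1+5\epsilon)\gamma}\ln n=he^{-\epsilon\gamma}$ with $\epsilon\gamma\sim\sqrt{\ln u}$, so the ratio is $(1+o(1))\kappa$.

\paragraph{The Algorithm.}
Set
\[
\Gamma:=e^{1+(1+5\epsilon)\gamma}\qquad\text{and}\qquad\delta:=\frac{\epsilon}{10\gamma\Gamma}.
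\]
The algorithm works in epochs. It keeps a vector $V$ of \emph{exceptional load}, initially $0$.

\emph{Starting an epoch.} Let $S$ be the sum of all past cost matrices. The \emph{guess} $G$ is the smallest number of the form $(1+\epsilon)^jM/\epsilon$, with $j\ge0$ an integer, for which
\[
F:=\{x\in\Delta_n:\|Sx\|_p\le G\}
\]
is nonempty. Let $\mu$ be the point of $F$ with maximum entropy. Put $\sigma:=G/\gamma$, $W:=o_\sigma+V$ and $R:=\|W\|_p$.

\emph{During an epoch.} Number its steps $t=1,2,\dots$, and define
\[
A^{(t)}:=\sum_{s\le t}C^{(s)},\qquad L^{(t)}:=\sum_{s\le t}C^{(s)}x^{(s)},\qquad y^{(t)}:=\Big(\frac{W+L^{(t)}}{R}\Big)^{p-1}.
\]
The \emph{bill} of action $i$ is $b_i^{(t)}:=\sum_{s\le t}\langle y^{(s)},C^{(s)}e_i\rangle$. Action $i$ is \emph{open} in step $t$ if $b_i^{(t-1)}\le4\Gamma G/\epsilon$. The algorithm plays $\mu$ conditioned on the open actions.

\emph{Ending an epoch.} A \emph{witness} for a matrix $A$ is a vector $\nu$ with
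\[
0\le\nu\le\mu,\qquad\|\nu\|_1\ge1-\delta,\qquad\|A\nu\|_p\le(1+\epsilon)G .
\]
Finding one is a convex feasibility problem. Given a witness $\nu$ for $A^{(t)}$, put $\tilde x_i^{(s)}:=(1-\nu_i/\mu_i)\,x_i^{(s)}$, or $0$ if $\mu_i=0$. The \emph{exceptional part} of $L^{(t)}$ is $E:=\sum_{s\le t}C^{(s)}\tilde x^{(s)}$. The epoch ends after the first step $t$ for which $A^{(t)}$ has no witness. The algorithm then takes a witness for $A^{(t-1)}$ and adds the exceptional part of $L^{(t-1)}$ to $V$.

\medskip
The analysis rests on two lemmas. Part (i) of the first also shows that the conditioning above is well defined.

\begin{lemma}\label{lem:epoch}
Suppose $A^{(t)}$ has a witness, and let $E$ be the corresponding exceptional part. Then
\begin{enumerate}
\item[(i)] the actions with $b_i^{(t)}>4\Gamma G/\epsilon$ have $\mu$-mass at most $\epsilon$;
\item[(ii)] $\|L^{(t)}-E\|_p\le(1+4\epsilon)G$;
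\item[(iii)] $\|W+E\|_p\le R+\sigma$, that is, $\Psi_\sigma(V+E)\le\Psi_\sigma(V)+\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
At most $N:=1+12\ln n/(\delta\epsilon^2)$ epochs have the same guess.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $G_1\le\dots\le G_m$ be the guesses of the epochs. By minimality, $G_m\le(1+\epsilon)\OPT+M/\epsilon$. By Lemma~\ref{lem:count}, $\sum_eG_e\le2NG_m/\epsilon$.

If the last epoch still has a witness at time $T$, add its exceptional part to $V$ as well. The resolution never decreases from one epoch to the next. So Lemma~\ref{lem:epoch}(iii) and Fact~\ref{fact:approx} give, for the final $V$,
\[
\|V\|_p\le\frac{hG_m}{\gamma}+\sum_e\frac{G_e}{\gamma}.
\]
The rest of the load of epoch $e$ consists of the vector in Lemma~\ref{lem:epoch}(ii) and at most one further step, of norm at most $M\le\epsilon G_e$. Hence
\[
\|\Lambda\|_p\le\frac{hG_m}\gamma+\Big(\frac1\gamma+1+5\epsilon\Big)\sum_eG_e\le\Big(\frac h\gamma+\frac{9N}\epsilon\Big)G_m .
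\]
Substituting $N$ and $\delta$ completes the proof.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We use induction on $t$, the case $t=0$ being trivial. Let $\nu$ be the witness for $A^{(t)}$. It is also a witness for $A^{(t-1)}$. Parts (ii) and (iii) for $t-1$, together with $M\le\epsilon G$, give
\[
\|W+L^{(t)}\|_p\le R+\sigma+(1+5\epsilon)G .
\]
Thus $\|y^{(t)}\|_q\le\Gamma$ by Fact~\ref{fact:growth}. Since $y^{(s)}\le y^{(t)}$ for $s\le t$, H\"older's inequality gives
\[
\sum_i\nu_ib_i^{(t)}\le\langle y^{(t)},A^{(t)}\nu\rangle\le2\Gamma G .
\]
So the actions in (i) have $\nu$-mass at most $\epsilon/2$, and $\mu$-mass at most $\epsilon/2+\delta\le\epsilon$. This proves (i).

Bills never decrease, so (i) implies $x^{(s)}\le\mu/(1-\epsilon)$ for all $s\le t$. Therefore $0\le L^{(t)}-E\le A^{(t)}\nu/(1-\epsilon)$. Part (ii) follows from $\frac{1+\epsilon}{1-\epsilon}\le1+4\epsilon$.

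For (iii), note that $\tilde x_i^{(s)}\le2(\mu_i-\nu_i)$, and that $\tilde x_i^{(s)}=0$ unless $i$ is open in step $s$. Over the steps $s\le t$ in which $i$ is open, its bill grows by at most $4\Gamma G/\epsilon+\Gamma M\le5\Gamma G/\epsilon$. Hence
\[
\sum_{s\le t}\langle y^{(s)},C^{(s)}\tilde x^{(s)}\rangle\le2\delta\cdot\frac{5\Gamma G}\epsilon=\sigma .
\]
Let $E^{(s)}:=\sum_{s'\le s}C^{(s')}\tilde x^{(s')}$, so that $E^{(s)}\le L^{(s)}$. By convexity,
\begin{align*}
\|W+E^{(s)}\|_p^p-\|W+E^{(s-1)}\|_p^p&\le p\,\big\langle(W+E^{(s)})^{p-1},C^{(s)}\tilde x^{(s)}\big\rangle\\
&\le pR^{p-1}\big\langle y^{(s)},C^{(s)}\tilde x^{(s)}\big\rangle .
\end{align*}
Summing over $s\le t$ gives $\|W+E\|_p^p\le R^p+pR^{p-1}\sigma\le(R+\sigma)^p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Consider two consecutive epochs with the same guess $G$, with sets $F\supseteq F'$ and distributions $\mu,\mu'$. Let $A$ be the total cost matrix of the first. It has no witness, and $\|A\mu'\|_p\le G$ because $\mu'\in F'$. The vector $\nu:=\min\{\mu,(1+\epsilon)\mu'\}$ satisfies the first and third conditions for a witness, so $\|\nu\|_1<1-\delta$. Hence the actions with $\mu_i>(1+\epsilon)\mu_i'$ have $\mu$-mass greater than $\delta$.

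Since $\mu$ maximizes the entropy $H$ over a convex set containing $\mu'$, its support contains that of $\mu'$, and first-order optimality gives $-\sum_i\mu_i'\ln\mu_i\le H(\mu)$. Relative entropy dominates squared Hellinger distance, so
\[
H(\mu)-H(\mu')\ge\sum_i\mu'_i\ln\frac{\mu'_i}{\mu_i}\ge\sum_i\Big(\sqrt{\mu_i}-\sqrt{\mu_i'}\Big)^2\ge\delta\Big(1-\frac1{\sqrt{1+\epsilon}}\Big)^2\ge\frac{\delta\epsilon^2}{12}.
\]
The lemma follows because entropies lie in $[0,\ln n]$.
\end{proof}

\subsection{Very Few Actions}

For $n\le\kappa$ it is enough to track one number per action.

\begin{theorem}\label{thm:few}
There is a deterministic algorithm with $\|\Lambda\|_p\le16n(\OPT+M)$.
\end{theorem}
\begin{proof}
Let $a_i^{(t)}:=M+\|\sum_{s<t}C^{(s)}e_i\|_p$. This bounds the norm of the total cost of action $i$ up to and including step $t$. Play $x_i^{(t)}$ proportional to $(a_i^{(t)})^{-2}$. The quantity $S_t:=\sum_i1/a_i^{(t)}$ is nonincreasing, and Cauchy--Schwarz gives $x_i^{(t)}\le n/(S_ta_i^{(t)})^2$.

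Fix an integer $j\ge0$, let $s:=2^jS_T$, and consider the interval of steps with $S_t\in[s,2s)$, if it is nonempty. Let $\bar a_i$ be the value of $a_i^{(t)}$ in its first step. For $m\ge0$, take the steps of the interval with $a_i^{(t)}\in[2^m\bar a_i,2^{m+1}\bar a_i)$. In these steps action $i$ has weight at most $n/(s2^m\bar a_i)^2$, and its total cost has norm at most $2^{m+1}\bar a_i$. So the load of the interval has norm at most
\[
\sum_i\sum_{m\ge0}\frac{2n\,2^{-m}}{s^2\bar a_i}=\frac{4n}{s^2}\sum_i\frac1{\bar a_i}\le\frac{8n}s .
\]
Summing over $j$ gives $\|\Lambda\|_p\le16n/S_T$. An optimal $x^*$ has $x_i^*a_i^{(T)}\le\OPT+M$ for every $i$, because costs are nonnegative. Thus $S_T\ge1/(\OPT+M)$.
\end{proof}

\section{Bandits with Knapsacks}\label{sec:bwk}

We again assume full feedback, and we allow rewards and cost entries in $[0,\omega]$. Set
\[
\sigma:=\frac1{4n(h+1)},\qquad L:=\lceil\log_2(1/\sigma)\rceil,\qquad K:=16n(L+1),\qquad\xi:=\frac1{200K\log_2(2T)} .
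\]

\begin{theorem}\label{thm:bwk}
There is a deterministic algorithm that, given a target $Z$ with $\min\{Z,Bd^{-1/p}\}\ge\omega/\xi$, never exceeds the budget, and collects reward at least $Z/(100K)$ whenever $\OPT\ge Z$.
\end{theorem}

Apply this with $\omega=1$ and $Z=\OPT$. If $B\ge\rho T$ and $T$ is large, the size condition can fail only when $\OPT<1/\xi=o(T)$. For $n\le h$ we have $K=O(n\log(1+h))$. Together with the $O(h)$ ratio of~\cite{KS20}, this gives the upper bound in Main Result~\ref{res:bwk}.

We use the multiplicative weights bound for two experts, one of which always gains $0$, with learning rate $\frac12$.

\begin{fact}[{\cite[Theorem~2.5]{AHK12}}]\label{fact:mw}
For gains $m_t\in[-D,D]$, there is a deterministic rule that chooses $g_t\in[0,1]$ before seeing $m_t$ and guarantees, on every prefix,
\[
\sum_tg_tm_t\ge\max\Big\{0,\ \sum_t\big(m_t-\tfrac12|m_t|\big)\Big\}-2D\ln2 .
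\]
\end{fact}

\paragraph{The Algorithm.}
Divide rewards by $Z$ and costs by $B$, so that the target and the budget are both $1$. Rewards are now at most $\xi$, and cost entries are at most $\xi d^{-1/p}$.

Each arm $i$ divides time into its own periods. Its \emph{scale} in step $t$ is the least $a\in\{1,2,4,\dots\}$ with $a\ge\xi+\|\sum_{s<t}C^{(s)}e_i\|_p$. A \emph{period} is a maximal interval of constant scale. An arm has at most $\log_2(2T)$ periods. In a period of scale $a$, its \emph{scaled} reward and cost are
\[
\bar r_t:=r_i^{(t)}/a\qquad\text{and}\qquad\bar C_t:=C^{(t)}e_i/a .
\]
The scaled costs of a period sum to a vector of norm at most $1$. Each period is cut into \emph{blocks} $0,1,2,\dots$. A block is \emph{completed}, and the next one begins, as soon as its scaled rewards sum to at least $1/K$. The last block of a period may be incomplete.

Arm $i$ is played with weight $z/a$, where the \emph{intensity} $z$ is chosen as follows.
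\begin{itemize}
\item In block $j\ge1$, take $z=2^j\sigma$.
\item In block $0$, take $z=\sigma g_t$. Here $g_t$ comes from a fresh copy of the rule in Fact~\ref{fact:mw}, run with $D=12K\xi$ on the Lagrangian gains
\[
m_t:=12K\bar r_t-c_t,\qquad c_t:=\langle\nabla\Psi_\sigma(U_i),\bar C_t\rangle\in[0,\xi].
\]
The vector $U_i$ is the load incurred through arm $i$, before step $t$, in all its blocks numbered $0$.
\end{itemize}
The remaining weight goes to the null action. Once its total reward $\Rew$ reaches $1/(100K)$, the algorithm \emph{stops} and plays only the null action.

\begin{claim}\label{claim:boost}
The intensity of an arm in a block $j\ge1$ is at most $24K$ times the reward collected from that arm in the preceding block.
\end{claim}
\begin{proof}
For $j\ge2$, the preceding block yields at least $2^{j-1}\sigma/K$, which suffices. For $j=1$, consider the completed block $0$. Let $W$ be the value of $o_\sigma+U_i$ at its start, and let $X$ be the increase of $U_i$ during it, so $\|X\|_p\le\sigma$. Every gradient used in the block is at most $((W+X)/\|W\|_p)^{p-1}$, whose $\ell_q$ norm is at most $e$ by Fact~\ref{fact:growth}. Hence $\sum_tc_t\le e$. Since $\sum_t\bar r_t\ge1/K$ and $2D\ln2\le17K\xi$, Fact~\ref{fact:mw} gives
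\[
12K\sum_tg_t\bar r_t\ \ge\ \sum_tg_tm_t\ \ge\ 6K\sum_t\bar r_t-\frac32\sum_tc_t-17K\xi\ \ge\ 1 .
\]
So the block yields reward at least $\sigma/(12K)$, while block $1$ has intensity $2\sigma$.
\end{proof}

\begin{claim}\label{claim:seed}
At all times, $\sum_i\|U_i\|_p\le\frac14+24K\cdot\Rew$.
\end{claim}
\begin{proof}
One step increases an entry of $U_i$ by at most $\sigma\xi d^{-1/p}$, which is $\xi/p$ times the corresponding entry of $o_\sigma$. So it multiplies each entry of $\nabla\Psi_\sigma(U_i)$ by at most $(1+\xi/p)^{p-1}\le2$. By convexity, $\Psi_\sigma(U_i)$ grows by at most $2\sigma g_tc_t$ in that step. On each prefix of a block numbered $0$, Fact~\ref{fact:mw} gives $\sum_tg_tc_t\le12K\sum_tg_t\bar r_t+17K\xi$. Let $\Rew_i$ be the reward collected from arm $i$. Summing over its periods,
\[
\Psi_\sigma(U_i)\le24K\cdot\Rew_i+34\sigma K\xi\log_2(2T)\le24K\cdot\Rew_i+\sigma .
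\]
Now apply Fact~\ref{fact:approx}, sum over $i$, and use $n(h+1)\sigma=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bwk}]
\emph{Feasibility.} By Claim~\ref{claim:boost}, until the algorithm stops the current intensities sum to at most $n\sigma+24K\cdot\Rew<1$. Scales are at least $1$, so the weights define a distribution. The load of a block $j\ge1$ has norm at most its intensity, so all such blocks together contribute at most $24K\cdot\Rew$. We always have $\Rew\le\frac1{100K}+\xi\le\frac{3}{200K}$. With Claim~\ref{claim:seed}, the total load has norm at most $\frac14+48K\cdot\Rew<1$.

\emph{Reward.} Suppose $x^*$ earns at least $1$ by time $\tau$ within the budget. Then some arm $i$ has
\[
\sum_{t\le\tau}r_i^{(t)}\ge\frac1{nx_i^*}\qquad\text{and}\qquad\Big\|\sum_{t\le\tau}C^{(t)}e_i\Big\|_p\le\frac1{x_i^*}.
\]
Its scale at time $\tau$ is at most $4/x_i^*$, so the scales of its periods up to $\tau$ sum to at most $8/x_i^*$. One of these periods therefore has scaled reward at least $1/(8n)=2(L+1)/K$. Every block has scaled reward less than $2/K$, so this period completes blocks $0,\dots,L$. If the algorithm had not stopped by the end of block $L$, that block alone would have yielded $2^L\sigma/K\ge1/K$, contradicting the stopping rule. So it stops, and $\Rew\ge1/(100K)$.
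\end{proof}

{\small
\begin{thebibliography}{KNVM14}
\bibitem[AAG+95]{AAG95} B.~Awerbuch, Y.~Azar, E.~Grove, M.-Y.~Kao, P.~Krishnan, and J.~Vitter. Load balancing in the $L_p$ norm. In \emph{FOCS}, 1995.
\bibitem[AHK12]{AHK12} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem[ANR95]{ANR95} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{J. Algorithms}, 18, 1995.
\bibitem[BKS18]{BKS18} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65, 2018.
\bibitem[CCK22]{CCK22} M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning with knapsacks: the best of both worlds. In \emph{ICML}, 2022.
\bibitem[Csi75]{Csi75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.
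\bibitem[EKMM09]{EKMM09} E.~Even-Dar, R.~Kleinberg, S.~Mannor, and Y.~Mansour. Online learning for global cost functions. In \emph{COLT}, 2009.
\bibitem[IKKP19]{IKKP19} S.~Im, N.~Kell, J.~Kulkarni, and D.~Panigrahi. Tight bounds for online vector scheduling. \emph{SIAM J. Comput.}, 48, 2019.
\bibitem[ISSS19]{ISSS19} N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. In \emph{FOCS}, 2019.
\bibitem[KMPS26]{KMPS26} T.~Kesselheim, M.~Molinaro, K.~Patton, and S.~Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem[KMS23]{KMS23} T.~Kesselheim, M.~Molinaro, and S.~Singla. Online and bandit algorithms beyond $\ell_p$ norms. In \emph{SODA}, 2023.
\bibitem[KMS24]{KMS24} T.~Kesselheim, M.~Molinaro, and S.~Singla. Supermodular approximation of norms and applications. In \emph{STOC}, 2024.
\bibitem[KNVM14]{KNVM14} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NIPS}, 2014.
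\bibitem[KS20]{KS20} T.~Kesselheim and S.~Singla. Online learning with vector costs and bandits with knapsacks. In \emph{COLT}, 2020. Numbering follows arXiv:2010.07346.
\bibitem[Mol17]{Mol17} M.~Molinaro. Online and random-order load balancing simultaneously. In \emph{SODA}, 2017.
\bibitem[Neu15]{Neu15} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.
\end{thebibliography}
}

\appendix

\section{Lower Bounds for Adversarial Arrivals}\label{sec:lower}

Both instances are drawn at random in advance, so the bounds apply to randomized algorithms. The optimal ratios are trivially at least $1$.

\subsection{Load Balancing}

\begin{proposition}\label{prop:lowerLB}
The optimal ratio for \OLVCp is $\Omega(\min\{n,\kappa\})$. If $h/\ln n\to\infty$ and $n/\kappa\to\infty$, it is at least $(1-o(1))\kappa$.
\end{proposition}

Each phase of the instance in~\cite{KS20} eliminates half of the dimensions and half of the actions. Ours keeps only a $1/b$ fraction of the dimensions, but eliminates only about a $1/b$ fraction of the actions. The benchmark keeps its load low by mixing over the survivors.

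\begin{lemma}\label{lem:tree}
Let $b>s\ge1$ and $k\ge1$ be integers with $b^k\le d$ and $k\le s\lfloor\log_bn\rfloor$. Then the optimal ratio is at least $(1-s/b)\,k^{-1/p}\sum_{l=1}^kb^{-l/p}$.
\end{lemma}
\begin{proof}
Identify actions with strings of $\lfloor\log_bn\rfloor$ digits from $[b]=\{1,\dots,b\}$, and let any remaining actions be duplicates. Identify dimensions with strings in $[b]^k$, and give any remaining dimensions no cost.

There are $k$ phases of $T/k$ steps. Phase $l$ \emph{uses} digit number $\lceil l/s\rceil$ of the actions. We draw a dimension $J=(J_1,\dots,J_k)$ by choosing $J_l$ uniformly from $[b]\setminus D_l$, where $D_l$ is the set of values drawn in earlier phases that use the same digit. A dimension is \emph{active} in phase $l$ if it begins with $J_1,\dots,J_{l-1}$.

Let $c_l:=b^{-(k-l+1)/p}$, and consider an action whose digit used in phase $l$ has value $v$. If $v\notin D_l$, in each step of the phase it costs $c_l$ on the active dimensions whose $l$-th symbol is $v$. If $v\in D_l$, it costs $c_l$ on all active dimensions.

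The input up to the end of phase $l$ is determined by $J_1,\dots,J_{l-1}$. So whatever the algorithm plays in this phase, it puts expected load at least $c_l/b$ per step on $J$. Averaged over the instance, $\ALG\ge\frac{T}{kb}\sum_lc_l$.

Let $x^*$ choose each digit independently and uniformly among the values never drawn for that digit. There are at least $b-s$ such values. In phase $l$, this benchmark loads only active dimensions whose $l$-th symbol differs from $J_l$, each by at most $c_l/(b-s)$ per step. These dimensions are never loaded again, and there are at most $b^{k-l+1}$ of them. So the loads of the $k$ phases have disjoint supports, and each has norm at most $\frac{T}{k(b-s)}$. Thus $\OPT\le k^{1/p}\frac T{k(b-s)}$ for every outcome. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowerLB}]
Recall that $u=h/\ln n$. For the first claim take
\[
b:=\min\{n,2+\lceil u\rceil\},\qquad s:=\lfloor b/2\rfloor\ge b/3,\qquad k:=\lfloor\min\{n,\kappa\}/12\rfloor .
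\]
We may assume $k\ge1$. Since $\ln b\le2\ln(2+u)$, we have $k\ln b\le h\le\min\{p,\ln d\}$. Hence $b^k\le d$ and $k^{1/p}\le b^{k/p}\le e$. If $b=n$, then $k\le s$. Otherwise $s\lfloor\log_bn\rfloor\ge\frac u3\cdot\frac{\ln n}{2\ln b}\ge\kappa/12\ge k$. So Lemma~\ref{lem:tree} applies and gives a ratio of at least $k/(2e^2)$.

For the second claim, note that $\kappa\ge u\ln2/\ln(2+u)\to\infty$. Fix an integer $Q\ge2$ and take
\[
b:=\min\{n,\lceil4Q^2u\rceil\},\qquad s:=\lfloor b/Q\rfloor,\qquad k:=\Big\lfloor\frac{\min\{\ln d,Qh\}}{\ln b}\Big\rfloor .
\]
Eventually $n\ge\kappa$, so $\ln b=(1+o(1))\ln u$ and $1\le k\le(1+o(1))Q\kappa$. If $b=n$, then eventually $k\le s$, because $\kappa=o(n)$. Otherwise $s\lfloor\log_bn\rfloor\ge2Qu\cdot\frac{\ln n}{2\ln b}\ge k$. So Lemma~\ref{lem:tree} applies.

Since $k\le Qp$ and $p\ge h\to\infty$, we have $k^{1/p}\to1$. Also $b^{k+1}\ge\min\{d,e^{Qh}\}$, and $p(1-e^{-Qh/p})\ge(1-e^{-Q})h$ by concavity and $h\le p$. Therefore, with the limiting interpretation for $p=\infty$,
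\[
\sum_{l=1}^kb^{-l/p}\ \ge\ \int_0^{k+1}b^{-x/p}\,dx-1\ =\ \frac{p\,(1-b^{-(k+1)/p})}{\ln b}-1\ \ge\ (1-e^{-Q})\frac h{\ln b}-1 .
\]
The ratio is thus at least $(1-1/Q)(1-e^{-Q})(1-o(1))\kappa$, and $Q$ is arbitrary.
\end{proof}

\subsection{Bandits with Knapsacks}

\begin{proposition}\label{prop:lowerBwK}
The optimal ratio for \BwKp with known $\OPT$ is $\Omega(\min\{h,\,n\log(1+h)\})$.
\end{proposition}
\begin{proof}
The arms will try to guess blocks of random bits. An arm that fails tries again at a larger scale, which makes its earlier failures negligible for the benchmark.

\emph{The instance.} We may assume that $h$ exceeds a large constant. Let $L:=\lfloor\frac12\log_2h\rfloor$ and $N:=\lfloor h/L\rfloor$. We use $2^{NL}\le d$ dimensions, indexed by bit strings of length $NL$, and draw one such string $J$ uniformly. There are $N$ rounds of $L$ phases, and each phase has $T/(NL)$ steps. The phases correspond in order to the bits of $J$. A dimension is \emph{active} in a phase if it agrees with $J$ on all earlier bits.

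At the start of round $j$, give distinct \emph{labels} from $\{0,1\}^L$ to as many arms as possible among those that have not yet won. An arm \emph{wins} the round if its label equals the round's $L$ bits of $J$. Consider phase $l$ of the round, and a labelled arm whose first $l-1$ bits are correct. In each step it gives reward $n^{j-N}$, and it costs $n^{j-N}$ on every active dimension whose current bit differs from bit $l$ of the label. All other rewards and costs are zero. Put $\lambda:=n^{-N}T/(NL)$ and $B:=4\lambda$.

\emph{The benchmark.} Give weight $n^{-j}$ to the winner of round $j$, if there is one, and the remaining weight to the null action. Each winner earns $L\lambda$ in its winning round. In that round it loads a dimension only in the last phase in which that dimension is active. So all winning rounds together put at most $\lambda$ on any dimension.

In any round, an arm loads a given dimension in at most one phase. So the earlier rounds of a winner put at most $\lambda\sum_{g\ge1}n^{-g}=\lambda/(n-1)$ on any dimension, and there are at most $n-1$ winners. As $NL\le p$, the total load has norm at most $2\lambda\cdot2^{NL/p}\le B$.

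Let $w:=\min\{\lceil(n-1)/2\rceil,\lfloor N/2\rfloor\}$. While there are fewer than $w$ winners, each round produces one with probability at least $\min\{1,(n-1)/2^{L+1}\}$. If rounds continued indefinitely, the expected number needed for $w$ winners would be at most $\max\{w,2^{L+1}\}\le N/2$. By Markov's inequality, $\OPT\ge Z:=wL\lambda$ with probability at least $\frac12$.

\emph{Fixing the value of $\OPT$.} The optimum of the first $t$ steps is nondecreasing in $t$ and continuous in the rewards. At the first step where it reaches $Z$, scale down that step's rewards so that it equals $Z$, and set all later rewards to zero. This change only lowers rewards and reveals nothing further about $J$. Now $\OPT=Z$ with probability at least $\frac12$.

\emph{The algorithm.} Run an $\alpha$-competitive algorithm with the value $Z$ on every outcome. Its play during a phase is independent of that phase's bit of $J$. So its expected reward is at most twice its expected load on dimension $J$, and that load never exceeds $B+1$. Hence $\frac12(Z/\alpha-o(T))\le2(B+1)$. Letting $T\to\infty$ gives $\alpha\ge wL/16=\Omega(\min\{h,n\log h\})$.
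\end{proof}

\section{Removing the Assumption of Full Feedback}\label{sec:bandit}

The guarantees of \S\ref{sec:lb} and \S\ref{sec:bwk} hold for every input sequence. We can therefore run those algorithms on estimated inputs.

\begin{proposition}\label{prop:banditLB}
Suppose a deterministic algorithm in the setting of \S\ref{sec:lb} guarantees $\|\Lambda\|_p\le\alpha\cdot\OPT+\alpha'M$, with $\alpha\ge1$. Then under bandit feedback one can achieve
\[
\ALG\le\alpha\cdot\OPT+O\big((\alpha\log d+\alpha')\,d^{1/p}\sqrt{nT}\big).
\]
\end{proposition}
\begin{proof}
Let $\beta:=1/\sqrt{nT}$. Draw $i_t\sim x^{(t)}$ and give the algorithm the matrix
\[
\hat C^{(t)}:=\frac{C^{(t)}e_{i_t}e_{i_t}^\top}{x^{(t)}_{i_t}+\beta},
\]
with $M=d^{1/p}/\beta$. The cost actually incurred in step $t$ is $\hat C^{(t)}(x^{(t)}+\beta\one)$.

We follow~\cite{Neu15}. For $c\in[0,1]$ and $x>0$, the inequality $\ln(1+v)\ge v/(1+v)$ gives $\exp(\beta c/(x+\beta))\le1+\beta c/x$. So for fixed $z\in[0,1]^n$ and each dimension $j$, conditionally on the past,
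\[
\E\exp\big(\beta(\hat C^{(t)}z)_j\big)\le1+\beta(C^{(t)}z)_j\le\exp\big(\beta(C^{(t)}z)_j\big).
\]
Thus $Y_j:=\sum_t((\hat C^{(t)}-C^{(t)})z)_j$ has $\E e^{\beta Y_j}\le1$. By Jensen's inequality, $\E\max\{0,Y_1,\dots,Y_d\}\le\ln(d+1)/\beta$. It follows that
\[
\E\Big\|\sum_t\hat C^{(t)}z\Big\|_p\le\Big\|\sum_tC^{(t)}z\Big\|_p+\frac{d^{1/p}\ln(d+1)}\beta .
\]
Applying this with $z=x^*$ and with $z=\one$ gives
\[
\ALG\le\alpha\cdot\OPT+d^{1/p}\Big(\frac{\alpha\ln(d+1)+\alpha'}\beta+\beta nT+\ln(d+1)\Big).\qedhere
\]
\end{proof}

For \BwKp we use explicit exploration and do not optimize the additive term.

\begin{proposition}\label{prop:banditBwK}
Let $K$ be as in \S\ref{sec:bwk}. If $B\ge\rho T$ and $T$ is large enough in terms of $n,d,p,\rho$, then under bandit feedback one can achieve $\ALG\ge\OPT/(800K)-O(nT^{3/4}\sqrt{\log(dT)})$.
\end{proposition}
\begin{proof}
Treat $r^{(t)}$ as an extra row of $C^{(t)}$, and let $\beta:=T^{-1/4}$. Run the algorithm of Theorem~\ref{thm:bwk} with budget $B/2$, target $\OPT/8$ and $\omega=n/\beta$. When it proposes $x^{(t)}$, draw $i_t$ from $\bar x^{(t)}:=(1-\beta)x^{(t)}+\beta\one/n$ and return the unbiased estimate $\hat C^{(t)}:=C^{(t)}e_{i_t}e_{i_t}^\top/\bar x^{(t)}_{i_t}$. For the analysis, let this process run for all $T$ steps.

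The sequences
\[
(\hat C^{(t)}-C^{(t)})x^*,\qquad(\hat C^{(t)}-C^{(t)})x^{(t)},\qquad C^{(t)}(e_{i_t}-\bar x^{(t)})
\]
are martingale differences with entries bounded by $\omega$. By the Azuma--Hoeffding inequality, with probability at least $1-1/T$ all entries of all their prefix sums have absolute value at most some $\eta=O(nT^{3/4}\sqrt{\log(dT)})$. We may take $\eta\ge\beta T$. On this event the actual totals differ from $\sum_t\hat C^{(t)}x^{(t)}$ by at most $3\eta$ in every row.

If $\OPT<8\eta$ there is nothing to prove. Otherwise, for large $T$, the size condition of Theorem~\ref{thm:bwk} holds and $B\ge8d^{1/p}\eta$. Consider $x^*/4$, padded with the null action and played up to the benchmark's time $\tau$. Its estimated reward is at least $\OPT/4-\eta\ge\OPT/8$, and its estimated load has norm at most $B/4+d^{1/p}\eta\le B/2$. By Theorem~\ref{thm:bwk}, the actual reward is at least $\OPT/(800K)-3\eta$, and the actual load has norm at most $B/2+3d^{1/p}\eta<B$. The failure event costs at most $1$ in expectation.
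\end{proof}

\end{document}
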